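# Limits of Nash Equilibria in Multi-team Shared-Channel Games: A Flooding Constraint and the Role of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Aggarwal, Zaman, Bastopcu and Başar, in which $N$ sensor–controller teams share a congested channel for $T$ steps and every sensor sees all past transmissions. The teams are identical, their plants are stabilizable and benefit from communication, and the controllers keep the certainty-equivalent law of that model. We determine the limit of the set of average traffic–cost pairs of all exact Nash equilibria as $N,T\to\infty$, in two regimes. If $T\gg\log N$, the limit is the folk-theorem set. If $T\ll\log N$ and the plant is scalar, diagonal or stable, the limit is a strictly smaller set with nonempty interior. It is cut out by one additional inequality, which we call the flooding constraint. For other plants the same limit holds when $T\ll\sqrt{\log N}$. In neither regime is the limit the mean-field equilibrium. For scalar plants, some equilibria approach the social optimum without tolls, on a horizon that need not grow with $N$. When the error weight has rank at least three and communication is cheap, this is possible in the first regime and impossible in the second.

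## I. Introduction

When many control loops share a wireless channel, a packet helps one loop and makes the channel more expensive for the others. Aggarwal, Zaman, Bastopcu and Başar [1] model this as a dynamic game among sensor–controller teams. Their goal is the Nash equilibria of the $N$-team game. Since these are hard to compute, they pass to a mean-field game and show that a smoothed value-of-information policy is an approximate equilibrium. They also propose that a network operator choose the price of transmissions.

This leaves two questions. Do the actual equilibria of a large network resemble the mean-field equilibrium? And is an operator needed for the channel to be used efficiently?

The answers come from an asymmetry between a sensor's two actions. A transmission has bounded cost, so a threat can force a sensor to transmit with certainty. Silence has unbounded cost, because the estimation error has Gaussian tails, so no available threat can force silence with certainty.

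In a large enough population, some honest sensors therefore transmit at almost every step. A sensor that floods the channel deliberately can hide among them. Equilibrium must then be no more costly than flooding at the prevailing traffic. We prove that this is the only obstruction beyond feasibility and individual rationality, and we find the horizon at which it disappears.

### A. Related Works

*1) Mean-field limits.* Mean-field games were introduced in [2], [3]. For diffusion games on a fixed horizon, closed-loop equilibria converge to mean-field equilibria under monotonicity [4], and to weak mean-field equilibria more generally [5]. In those models nondegenerate noise hides the controls.

Convergence can fail when deviations are detectable. Doncel, Gast and Gaujal [6] give examples based on retaliation. Cardaliaguet and Rainer [7] obtain an interval of limiting payoffs, including the social optimum, from approximate equilibria of an ergodic game.

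These works fix the horizon or make it infinite before increasing the population. Here both grow, equilibria are exact, and we prove matching inner and outer bounds. To our knowledge, the intermediate limit set found below has not appeared before.

*2) Repeated games with many players.* Folk theorems for a fixed number of players include [8], and [9] for Nash equilibria on a finite horizon. From [9] we borrow the use of a final phase to support earlier threats. The idea that an offender takes part in its own punishment comes from [10].

With exogenous noise, a typical member of a large population has little influence [11], [12]. Sugaya and Wolitzky [13] quantify the trade-off between population, patience and monitoring, and show that collective incentives are much weaker than individual ones. Our averaging of likelihood ratios follows [5], [12], [13]. In our game, however, actions are observed without error, and the randomness that protects a deviator must be derived from equilibrium behavior.

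*3) Quotas and shared channels.* Quotas that link privately informed decisions are studied in [14], and in games with finitely many Markovian types in [15]. Self-enforcing spectrum sharing appears in [16]. The single-team scheduling problem is treated in [17], [18].

Our contributions, for the model and under Assumption 1 of Section II, are as follows.

1. We determine the limit of the equilibrium traffic–cost set for long and for short horizons (Theorem 1). For scalar, diagonal and stable plants, the change occurs at $T$ of order $\log N$.
2. We prove a quantitative flooding constraint for every Nash equilibrium (Theorem 2).
3. We characterize when the social optimum is a limit of equilibrium costs (Corollary 1). For short horizons the answer depends on the dimension.

### B. Organization of the paper

Section II formulates the game, and Section III states the main results. Section IV proves the necessary conditions. Section V analyzes quota rules, and Section VI builds exact equilibria from them. Section VII concludes. Supporting proofs are in the Appendices.

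**Notations:** We write $\|x\|_Z^2=x^\top Zx$ and $x_+=\max(x,0)$. The all-ones vector is $\mathbf 1$, the indicator is $\mathbb I$, and the Hausdorff distance is $d_H$. Constants $C$ may change between lines and never depend on $N$, $T$ or the policies. We use three classical results.

- *Anderson's inequality* [19]. If $Z$ is centered Gaussian and $\mathcal C$ is convex and symmetric, then $\mathbb P(Z+y\in\mathcal C)\le\mathbb P(Z\in\mathcal C)$ for every $y$.
- *The Efron–Stein inequality* [20]. If a vector $Z$ is a function of $N$ independent variables, each of which can change it by at most $\delta$ in norm, then $\mathbb E\|Z-\mathbb EZ\|^2\le N\delta^2/2$.
- *Glicksberg's theorem* [21]. A game has a Nash equilibrium if its strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each cost is jointly continuous and affine in its owner's strategy.

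## II. Finite-Team Game Problem

We use the model of [1] with a single team type. The plant of team $i$ is
$$X^i_{k+1}=AX^i_k+BU^i_k+W^i_k,\qquad k=0,\dots,T-1.$$
The noises are $\mathcal N(0,K_W)$ with $K_W\succ0$, and $W$ denotes a generic copy. The initial states have a common law with finite second moment. All these variables are independent.

The sensor chooses $\gamma^i_k\in\{0,1\}$. If $\gamma^i_k=1$, the controller receives $X^i_k$ one step later. With $\bar\gamma_k=\frac1N\sum_j\gamma^j_k$, the running cost is
$$\|X^i_k\|_Q^2+\|U^i_k\|_R^2+\lambda\gamma^i_k\bar\gamma_k,\qquad Q\succeq0,\quad R\succ0,\quad\lambda>0.$$

Let $P_k$ solve the Riccati recursion with $P_T=0$, and put $\hat R_k=R+B^\top P_{k+1}B$. As in [1, Proposition 1 and Theorem 2], each controller is fixed to
$$U_k=-\hat R_k^{-1}B^\top P_{k+1}AZ_k,\qquad Z_{k+1}=A\big((1-\gamma_k)Z_k+\gamma_kX_k\big)+BU_k,$$
with $Z_0=\mathbb EX_0$. Deviations are made by the sensors. The error $e^i_k=X^i_k-Z^i_k$ obeys
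$$e^i_{k+1}=(1-\gamma^i_k)Ae^i_k+W^i_k.\tag{1}$$

Put $\Gamma_k=A^\top P_{k+1}B\hat R_k^{-1}B^\top P_{k+1}A$, $\Gamma_T=0$ and $M_k=A^\top\Gamma_{k+1}A$. Completing squares and using (1), the average cost is a policy-independent constant plus
$$J_i=\frac1T\,\mathbb E\sum_{k=0}^{T-1}\Big[(1-\gamma^i_k)\|e^i_k\|^2_{M_k}+\lambda\gamma^i_k\bar\gamma_k\Big].\tag{2}$$
We call the first term in the brackets the *distortion*.

**Assumption 1.** The pair $(A,B)$ is stabilizable, so that $M_k$, which depends only on $T-k$, has a limit $M$ as $T-k\to\infty$. The rank $r$ of $M$ is positive.

This assumption is in force throughout. We call the plant *regular* if $A$ has spectral radius less than one, or if $A$, $K_W$ and all $M_k$ are diagonal. The second case includes every scalar plant and every plant with diagonal $A,B,Q,R,K_W$. Set
$$\alpha=1\ \text{ for regular plants},\qquad\alpha=2\ \text{ otherwise}.$$

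The *public history* $h_k$ lists all teams' actions before step $k$. Sensor $i$ chooses $\gamma^i_k$, possibly at random, from $h_k$ and $e^i_0,\dots,e^i_k$. These are the centralized sensor policies of [1]. A *Nash equilibrium* is a profile in which no sensor can lower its own cost (2).

**Problem 1.** For a profile, let $g=\frac1T\sum_k\mathbb E\bar\gamma_k$ and $J=\frac1N\sum_iJ_i$. Describe the set $\mathcal E_{N,T}$ of pairs $(g,J)$ produced by Nash equilibria when $N$ and $T$ are large.

We will often use the following *product property*. Let $\omega^i$ collect the initial error, noises and randomization of team $i$. The event $\{h_k=h\}$ is an intersection of $N$ events, one for each $\omega^i$. Hence, given $h$, the $\omega^i$ are independent, and the law of each does not depend on the other teams' policies. After a further action vector $a$, the law of $\omega^i$ depends on $a$ only through $a^i$.

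## III. Single-Team Trade-off and Main Results

Let $x_0\sim\mathcal N(0,K_W)$ and $x_{t+1}=Ax_t+W_t$. This is the error after a transmission, as long as the sensor stays silent. A *cycle* is a bounded, possibly randomized, stopping time $\tau\ge0$ of $x$, at which the sensor transmits again. Write
$$\ell(\tau)=\mathbb E\tau+1,\qquad d(\tau)=\mathbb E\sum_{t<\tau}\|x_t\|_M^2 .$$
For $0<g\le1$, define
$$D(g)=\inf\{g\,d(\tau):\ell(\tau)=1/g\},$$
and put $D(0)=\lim_{g\downarrow0}D(g)$. For $p\ge0$ and $0\le g\le1$, define
$$\rho(p)=\min_{0\le g\le1}\{D(g)+pg\},\qquad c(g)=D(g)+\lambda g^2 .$$
Thus $D(g)$ is the least distortion per step at rate $g$, and $\rho(p)$ is the least cost per step at packet price $p$.

**Lemma 1.**

(a) The map $D:[0,1]\to[0,\infty]$ is convex, continuous and nonincreasing. It is finite on $(0,1]$, vanishes only at $1$, and satisfies $D(g)=\sup_{p\ge0}\{\rho(p)-pg\}$.

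(b) The function $\rho$ is strictly increasing, and $\rho(p)<\min\{p,D(0)\}$ for $p>0$. For some $\kappa>0$, we have $D(1-s)\sim\kappa s^{1+2/r}$ as $s\downarrow0$.

(c) For $p\ge0$ and $\varepsilon>0$ there is $C$ such that, for every profile, team, step $k$ and stopping time $\sigma\in[k,T]$,
$$\mathbb E\sum_{t=k}^{\sigma-1}\Big[(1-\gamma_t)\|e_t\|_{M_t}^2+p\gamma_t\Big]\ge(\rho(p)-\varepsilon)\,\mathbb E(\sigma-k)-C.$$
This also holds conditionally on all information at step $k$.

*Proof.* See Appendix I. ∎

Let $g^*$ minimize $D(g)+\lambda g^2/2$. Equivalently, $g^*$ is an optimal rate at price $\lambda g^*$, which is the stationary mean-field equilibrium condition. Lemma 1 gives $0<g^*<1$ and
$$J^*:=c(g^*)=\rho(\lambda g^*)<\min\{\rho(\lambda),\lambda g^*\}.\tag{3}$$

Define the compact convex sets
$$\mathcal F=\{(g,J):0\le g\le1,\ c(g)\le J\le\rho(\lambda)\},\qquad\mathcal F_0=\{(g,J)\in\mathcal F:J\le\lambda g\}.$$
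The bound $\rho(\lambda)$ is the cost a team can guarantee when all others always transmit, so $\mathcal F$ is the folk-theorem set. The inequality $J\le\lambda g$ is the *flooding constraint*.

**Theorem 1.** Under Assumption 1, $\mathcal F_0$ contains $(g^*,J^*)$, has nonempty interior, and is strictly smaller than $\mathcal F$. For every $\varepsilon>0$ there is $C$ such that the following hold for all $N,T\ge C$.

1. If $T^\alpha\le C^{-1}\log N$, then $d_H(\mathcal E_{N,T},\mathcal F_0)\le\varepsilon$.
2. If $T\ge C\log N$, then $d_H(\mathcal E_{N,T},\mathcal F)\le\varepsilon$.
3. In all cases, every point of $\mathcal F_0$ is within $\varepsilon$ of $\mathcal E_{N,T}$, and every point of $\mathcal E_{N,T}$ is within $\varepsilon$ of $\mathcal F$.

The proof occupies Sections IV–VI. To state the consequence for efficiency, put
$$J^\circ=\min_gc(g),\qquad J^\dagger=\min\{c(g):c(g)\le\lambda g\}.$$
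By Proposition 1 below, no profile of sensor policies has asymptotic cost below $J^\circ$.

**Corollary 1.** Under Assumption 1, let $N,T\to\infty$. The least equilibrium cost tends to $J^\circ$ if $T/\log N\to\infty$, and to $J^\dagger$ if $T^\alpha/\log N\to0$. Moreover:

(a) For scalar plants, $J^\dagger=J^\circ$ for every $\lambda$. The least equilibrium cost then tends to $J^\circ$ whatever the relative growth of $N$ and $T$.

(b) For every plant and all sufficiently small $\lambda$, we have $J^\dagger<J^*$.

(c) If $r\ge3$, then $J^\circ<J^\dagger$ for all sufficiently small $\lambda$, and
$$\lim_{\lambda\downarrow0}\frac{\lambda-J^\dagger}{\lambda-J^\circ}=\frac{r+2}{4}\Big(\frac{r+2}{2r}\Big)^{r/2}<1.$$

*Proof.* See Appendix I. ∎

Since $\lambda$ is the cost when everyone always transmits, the ratio in (c) is the share of the possible saving that the best short-horizon equilibrium retains. It decays exponentially in $r$.

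## IV. Necessary Conditions for Equilibrium

**Proposition 1.** Along any sequence of profiles with $T\to\infty$, every limit point of $(g,J)$ satisfies $J\ge c(g)$. If the profiles are Nash equilibria, every limit point lies in $\mathcal F$.

*Proof.* The average communication cost is $\frac\lambda T\sum_k\mathbb E\bar\gamma_k^2\ge\lambda g^2$. By Lemma 1(c), a limit point satisfies $J\ge\rho(p)-pg+\lambda g^2$ for every $p\ge0$. Lemma 1(a) gives $J\ge c(g)$.

A team can transmit at step $0$ and then repeat a fixed cycle $\tau$. Each packet costs at most $\lambda$, so its cost is at most $(d(\tau)+\lambda)/\ell(\tau)+o(1)$. The infimum over $\tau$ is $\rho(\lambda)$. ∎

A team that always transmits pays $\lambda$ times the traffic that follows its deviation. The other teams see this deviation and can react. The next theorem shows that, on average over the deviator, they barely do.

**Theorem 2.** Under Assumption 1 there is $C$ such that, for $N\ge2$, every Nash equilibrium satisfies
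$$J\le\lambda g+C\Big(\frac{T^\alpha}{\log N}+\frac1T\Big).$$

Fix an equilibrium, and let $p^i(h)$ be the probability that team $i$ transmits after history $h$. By the product property, its best-response problem is a Markov decision problem with state $(h,e)$.

Let $q^1(h)$ and $q^0(h,e)$ be its least total remaining costs if it transmits or stays silent at the current step. Then
$$0\le q^1(h)\le\lambda T,\qquad q^0(h,e)\ge\|e\|^2_{M_k}.\tag{4}$$
At a history of positive probability, the team transmits almost surely on $\{q^0>q^1\}$. Define
$$\Delta^i(h)=\mathbb E\big(q^1(h)-q^0(h,W)\big)_+ .$$

**Lemma 2.** There are constants $k_0$ and $C$ such that the following hold at every history $h$ of positive probability at a step $1\le k<T-k_0$.

(a) $p^i(h)\ge\exp(-CT)$.

(b) If the plant is regular and team $i$ transmitted at step $k-1$, then $p^i(h)\ge\exp\big(-C(1+\Delta^i(h))\big)$.

*Proof.* See Appendix II. ∎

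*Proof of Theorem 2.* Put $T'=T-k_0$. Since $J\le\lambda$, we may assume $T'>2$. Let $\mathbb P^i$ be the law when team $i$ follows the equilibrium at step $0$ and always transmits afterwards.

By Lemma 2(a) and the product property, the law of $h_{T'}$ under $\mathbb P^i$ has density $\prod_{k=1}^{T'-1}\gamma^i_k/p^i(h_k)$ with respect to its equilibrium law. We first show that
$$\Lambda^i:=\sum_{k=1}^{T'-1}\log\frac1{p^i(h_k)}\qquad\text{satisfies}\qquad\mathbb E^i\Lambda^i\le CT^\alpha.\tag{5}$$

For $\alpha=2$, this follows from Lemma 2(a). Suppose the plant is regular. Under $\mathbb P^i$, the error at a step $k\ge2$ is a new noise vector, so the expected optimal remaining cost is $q^1(h_k)-\Delta^i(h_k)$. Bellman's equation gives
$$q^1(h_{k-1})\le\lambda+\mathbb E^i\big[q^1(h_k)-\Delta^i(h_k)\mid h_{k-1}\big].$$
Summing and using (4), we get $\mathbb E^i\sum_{k=2}^{T'-1}\Delta^i(h_k)\le2\lambda T$. Now apply Lemma 2(a) at $k=1$ and Lemma 2(b) afterwards. This proves (5).

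Let $L^i$ be the product of $\gamma^i_k/p^i(h_k)$ over those $1\le k<T'$ for which $\prod_{t=1}^kp^i(h_t)\ge N^{-1/2}$. Then $0\le L^i\le\sqrt N$.

Whether a factor is included is determined by $h_k$. Given $h_k$, the factors of different teams are independent and have mean one. Hence $\mathbb EL^i=1$, and $\mathbb EL^iL^j=1$ for $i\ne j$. It follows that
$$\mathbb E\Big(\frac1N\sum_iL^i-1\Big)^2\le N^{-1/2}.\tag{6}$$

Let $Y=\frac1T\sum_{k=1}^{T'-1}\bar\gamma_k\in[0,1]$. On $\{\Lambda^i\le\frac12\log N\}$, the variable $L^i$ is the full density. By (5) and Markov's inequality,
$$\mathbb E^iY\le\mathbb E[L^iY]+CT^\alpha/\log N.$$
The Nash property gives $J_i\le\lambda\mathbb E^iY+C/T$. Average over $i$, and use (6), $\mathbb EY\le g$ and $N^{-1/4}\le C/\log N$. ∎

## V. Mean-Field Analysis of Quota Rules

A *window* is a run of $S$ consecutive steps, renumbered $0,\dots,S-1$, that starts with independent $\mathcal N(0,K_W)$ errors. This is the situation after a step at which everyone transmits. A *rule* specifies a team's permitted actions as a function of its own earlier actions in the window. In this section rules are imposed from outside, and costs are totals over the window.

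Fix $g\in(0,1)$ and put $s=S^{3/4}$. Let $n_k$ count a team's transmissions before step $k$. Let $\sigma$ be the first $k$ with $n_k>gk+s$, capped at $S$. We use three rules.

- **Free rule.** Both actions are always permitted. We use it with $g=g^*$.
- **Penance rule.** Before $\sigma$, transmission is compulsory when $n_k<gk-s$, and otherwise the choice is free. From $\sigma$ on, transmission is compulsory. We use it when $c(g)\le\lambda g$.
- **Ban rule.** Before $\sigma$, it agrees with the penance rule. From $\sigma$ on, only silence is permitted. We use it when $c(g)\le\rho(\lambda)$.

The penance rule punishes excess transmission with more transmission. It never requires silence, so a bounded threat will be enough to enforce it.

For $u\in\mathbb R^S$, let $\phi(u)$ be the least expected cost of a lone team that obeys the rule and pays $\lambda u_k$ to transmit at step $k$. The function $\phi$ is concave and $\lambda\sqrt S$-Lipschitz. Let $G$ be the unique maximizer of
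$$\Psi(u)=\phi(u)-\tfrac\lambda2\|u\|^2 .$$

**Lemma 3.** If a policy is $\epsilon$-optimal against $u$ and has mean action vector $\bar u$, then
$$\|G-u\|\le\|\bar u-u\|+\sqrt{\epsilon/\lambda}.$$
The same holds if $\phi$ is an average of such value functions and $\bar u$ is the average mean action vector of corresponding $\epsilon$-optimal policies.

*Proof.* Using the policy against $G$ gives $\phi(G)\le\phi(u)+\epsilon+\lambda\langle\bar u,G-u\rangle$. Strong concavity gives $\Psi(G)-\Psi(u)\ge\frac\lambda2\|G-u\|^2$. Together these yield
$$\|G-u\|^2\le\epsilon/\lambda+\|\bar u-u\|\,\|G-u\|,$$
which implies the claim. For the second statement, average the first inequality. ∎

In particular, any mean-field equilibrium trajectory under the rule equals $G$.

**Lemma 4.** For each of the three rules, under its stated condition on $g$,
$$\|G-g\mathbf 1\|=o(\sqrt S),\qquad\phi(G)=c(g)S+o(S)$$
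as $S\to\infty$, uniformly over $T$ and the position of the window.

*Proof.* Fix $\varepsilon>0$. We first bound $\phi(g\mathbf 1)$ from below. Under the penance and ban rules, $|n_\sigma-g\sigma|\le s+1$. Choose $p\ge0$ with $\rho(p)=D(g)+pg$. By Lemma 1(c), the cost before $\sigma$ is at least
$$(\rho(p)-\varepsilon)\mathbb E\sigma-(p-\lambda g)\mathbb En_\sigma-C\ \ge\ (c(g)-\varepsilon)\mathbb E\sigma-O(s).$$

From $\sigma$ on, penance costs $\lambda g\ge c(g)$ per step. A ban costs at least $(c(g)-\varepsilon)\mathbb E(S-\sigma)-C$, by Lemma 1(c) with price $\lambda$. For the free rule, apply Lemma 1(c) with price $\lambda g^*$ to the whole window. In all cases,
$$\phi(g\mathbf 1)\ge(c(g)-\varepsilon)S-o(S).\tag{7}$$

Next take a cycle with $\ell(\tau)=1/g$ and $g\,d(\tau)\le D(g)+\varepsilon$. Draw a bounded delay $\nu$ with $\mathbb P(\nu=j)=g\,\mathbb P(\tau\ge j)$. Transmit at steps $0,\dots,\nu$, and then repeat the cycle.

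The transmissions from $\nu$ on form a stationary renewal sequence. Thus $\mathbb E\gamma_k=g$ for all but boundedly many $k$. With weight $M$, the cost against $g\mathbf 1$ is at most $(c(g)+\varepsilon)S+O(1)$.

If $|n_k-gk|$ ever reaches $s-2$, switch permanently to $\gamma_k=\lfloor g(k+1)\rfloor-\lfloor gk\rfloor$. Then $|n_k-gk|<s$ throughout, so the rule never binds. By Kolmogorov's maximal inequality for the cycle lengths, the switch has probability $o(1)$.

Gaps between transmissions are bounded, so errors at silent steps have bounded fourth moments. The switch therefore changes the cost by $o(S)$. So does replacing $M$ by $M_k$, because $\sum_k\|M_k-M\|=o(S)$ uniformly over windows.

By (7), this policy is $(2\varepsilon S+o(S))$-optimal against $g\mathbf 1$. Its mean action vector is within $o(\sqrt S)$ of $g\mathbf 1$. Apply Lemma 3 and the Lipschitz bound on $\phi$, and let $\varepsilon\downarrow0$. ∎

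We next pass from the lone team to exact equilibria of a window.

**Proposition 2.** Fix $S$ and a rule. The following hold as $N\to\infty$, uniformly over $T$ and the position of the window.

(a) The $N$-team window game in which the rule must be obeyed has a Nash equilibrium where every team's cost is $\phi(G)+o(1)$ and $\sum_k\mathbb E\bar\gamma_k=\sum_kG_k+o(1)$.

(b) Modify the ban rule by allowing a banned team to transmit. Such a *break* at step $k$ ends the window after that step, and every team $i$ pays a fine $F^i_k$. For each $C_0\ge1$ there is $C_1>0$ such that the conclusion of (a) holds, with fines included and with break probability at most $N^{-2}$, uniformly over fines satisfying
$$F\le F^i_k\le C_0F,\qquad C_1\log N\le F\le N.$$

*Proof.* See Appendix III. We select the equilibrium by adding vanishing trembles, and we control it by backward induction. ∎

## VI. Construction of Exact Nash Equilibria

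*Proof of Theorem 1.* By (3) and the continuity of $c$, the set $\mathcal F_0$ contains $(g^*,J^*)$ and has nonempty interior.

Let $g_\lambda$ attain $\rho(\lambda)$. By Lemma 1, $g_\lambda<1$ and $D(g_\lambda)>0$. Thus $c(g_\lambda)\le\rho(\lambda)$ and $\lambda g_\lambda<\rho(\lambda)$, so $(g_\lambda,\rho(\lambda))\in\mathcal F\setminus\mathcal F_0$.

The outer bounds on $\mathcal E_{N,T}$ follow from Proposition 1, Theorem 2 and compactness of $[0,1]\times[0,\lambda]$.

For the inner bounds, points with $J<\rho(\lambda)$ are dense in both sets, by convexity and (3). By compactness it suffices to approximate one such target $(g_0,J_0)$. We must do so for all large $N,T$ if the target lies in $\mathcal F_0$, and for large $N$ and $T\ge C\log N$ otherwise.

**Step 1: Choice of rule.** Since $c(0)$ and $c(1)$ exceed $\rho(\lambda)$, we have $0<g_0<1$. The line through $(1,\lambda)$ and $(g_0,J_0)$ lies on or above $c$ at $g_0$, and below $c$ at $0$. Hence there are $g\in(0,g_0]$ and $\theta\in(0,1]$ with
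$$(g_0,J_0)=\theta\,(g,c(g))+(1-\theta)\,(1,\lambda).$$
Here $c(g)\le J_0<\rho(\lambda)$. If the target lies in $\mathcal F_0$, then also $c(g)\le\lambda g$, and we use the penance rule. Otherwise we use the ban rule.

**Step 2: Schedule.** Define $\beta>0$ by $3\beta=\rho(\lambda)-\max\{J_0,J^*\}$, and let $0<\varepsilon<\beta$. Let $C_\beta$ be the constant of Lemma 1(c) for price $\lambda$ and tolerance $\beta$. We use three kinds of blocks.

- A *main block* is a window of $S$ steps under the chosen rule, followed by $L-S\ge1$ steps of compulsory transmission.
- A *free block* is a free window of $L-1$ steps, followed by one compulsory transmission.
- The *final block* is a free window with length in $[S_f,S_f+L)$.

Choose $S$ large and $S/L$ close to $\theta$. Then choose $S_f$ large, with
$$\beta S_f\ge\lambda L+C_\beta.\tag{8}$$
By Lemma 4, these choices can be made so that, for all large $N$, the equilibria of Proposition 2 have two properties.

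- **(P1)** In a main block, traffic per step and every team's cost per step are within $\varepsilon$ of $g_0$ and $J_0$.
- **(P2)** In every block, every team's cost per step is at most $\rho(\lambda)-2\beta$.

Under the penance rule put $K=0$. Under the ban rule put $C_0=2\lambda/(\lambda-\rho(\lambda))$, and let $K$ be the least integer with
$$F:=(\lambda-\rho(\lambda))KL\ge C_1\log N.$$

The schedule consists of a compulsory transmission at step $0$, then main blocks, then $K+\lceil\lambda K/\beta\rceil$ free blocks, and then the final block. The number of main blocks and the final length are chosen to fill the horizon. There are two sanctions.

- After a break, everyone must transmit for the rest of that block and throughout the next $K$ blocks. The schedule then resumes.
- If any team omits a compulsory transmission, everyone transmits until the end of the game.

**Step 3: Play within the schedule.** Suppose for now that compulsory transmissions cannot be omitted. Every block then starts with new independent errors.

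We choose window equilibria backwards, each depending only on events within its window. Let $w^i_b$ be team $i$'s remaining cost when block $b$ starts normally.

Compared with completing the window, a break at step $k$ of main block $b$ amounts to the fine
$$F^i_k=\lambda(S-1-k)+\lambda KL-\big(w^i_{b+1}-w^i_{b+K+1}\big).$$
By (P2) for the later blocks, the last difference lies in $[0,\rho(\lambda)KL]$. Thus $F\le F^i_k\le C_0F$, and Proposition 2(b) applies. All other windows use Proposition 2(a).

The difference $w^i_b-w^i_{b+1}$ is the block's cost including fines. It satisfies (P2), so the backward construction continues. By backward induction, no team gains from a deviation that respects compulsory transmissions.

**Step 4: Compulsory transmissions are made.** Consider a compulsory step, at any history without a previous omission and with any private error. Let $t$ be the first step after the current block, treating step $0$ as a block.

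If the team stays silent, every later packet costs it $\lambda$. By Lemma 1(c), its remaining cost is at least
$$(\rho(\lambda)-\beta)(T-t)-C_\beta.\tag{9}$$

It can instead transmit until the next block that starts normally, and then follow the schedule. If this takes at most $m$ steps, (P2) bounds its remaining cost by
$$\lambda m+(\rho(\lambda)-2\beta)(T-t).\tag{10}$$

In a main block, or during the sanction for a break, we may take $m=(K+1)L$, and $T-t\ge\lambda KL/\beta+S_f$. At every other compulsory step we may take $m=L$, and $T-t\ge S_f$. In both cases (8) shows that (10) is at most (9).

Hence some best response makes all compulsory transmissions. By Step 3, the profile is an exact Nash equilibrium of the original game.

**Step 5: Outcome.** Main blocks fill all but $C(1+K)$ steps. Each starts normally with probability at least $1-KN^{-2}$. By (P1), each coordinate of the outcome differs from the target by at most
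$$\varepsilon+C\Big(\frac{1+K}T+\frac K{N^2}\Big).$$
Under the penance rule $K=0$, and under the ban rule $K=O(\log N)$. This proves both inner bounds. ∎

## VII. Conclusion & Discussions

The mean-field equilibrium of this game is one point in a two-dimensional set of limits of Nash equilibria. Quotas can be enforced in an arbitrarily large population if offenders are ordered to transmit. Outcomes that are costlier than flooding need a longer horizon. A horizon of order $\log N$ suffices for them, and for regular plants it is necessary.

The results concern Nash equilibria, the concept used in [1]. The threat to transmit until the end is never carried out, and we do not claim that it is sequentially rational. The construction uses exact observation of past transmissions, and controllers that draw inferences from silence are outside the model.

Two ranges remain open beyond the bounds in Theorems 1 and 2. The first is $T\sim a\log N$ with $a$ fixed. The second concerns plants that are not regular, such as the double integrator, for which we locate the change only between $\sqrt{\log N}$ and $\log N$.

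## Appendix I

*Proof of Lemma 1.*

**Convexity.** Mixing cycles at random mixes $d$ and $\ell$ linearly. The infimum of $d$ is therefore a finite convex function of $\ell\in[1,\infty)$, and its perspective $D$ is convex. Since $D\ge0=D(1)$, it is nonincreasing and continuous. Convex duality gives the formula in (a). Positivity on $[0,1)$ will follow from the asymptotics in (b).

**Long silences.** Let $d_\infty=\lim_t\mathbb E\|x_t\|_M^2\in(0,\infty]$, an increasing limit. Long deterministic cycles give $D(0)\le d_\infty$. Fix $0\le v<d_\infty$, and choose $m$ and $b$ with
$$\mathbb E\min\Big\{b,\sum_{t<m}\|x_t\|_M^2\Big\}>vm.$$
This remains true for weights $M'_t\succeq0$ close enough to $M$.

Let $y_t=x_t+A^ty$ for an arbitrary vector $y$, and put
$$Z_j=\min\Big\{b,\sum_{t=jm}^{jm+m-1}\|y_t\|^2_{M'_t}\Big\}.$$
By Anderson's inequality, $Z_j$ has conditional mean at least $vm$ given the information before step $jm$. For a bounded stopping time $\tau$, that information determines $\{\tau\ge jm\}$. Hence
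$$\mathbb E\sum_{t<\tau}\|y_t\|^2_{M'_t}\ge\mathbb E\sum_{j\ge0}\mathbb I[\tau\ge jm]Z_j-b\ge v\,(\mathbb E\tau+1)-b.\tag{11}$$
In particular, $D(g)\ge v-bg$. Thus $D(0)=d_\infty$, and $\rho(p)\uparrow D(0)$ as $p\to\infty$.

**Part (c).** We may assume $\rho(p)>\varepsilon$. Take $v=\rho(p)-\varepsilon/2$ and an integer $m'\ge4b/\varepsilon$.

Split a cycle at $m'$. Apply the definition of $\rho$ to $\tau\wedge m'$, and apply (11) to the remainder on $\{\tau\ge m'\}$. The constant in (11) contributes at most $b\,\mathbb P(\tau\ge m')\le\varepsilon\,\mathbb E\tau/4$. Replacing $M$ by close enough weights in the first $m'$ steps changes the cost by at most $\varepsilon/4$. Therefore
$$\mathbb E\sum_{t<\tau}\|x_t\|^2_{M'_t}+p\ge(\rho(p)-\varepsilon)\,\ell(\tau).\tag{12}$$

The weights $M_t$ are close enough to $M$ except in a bounded number of final steps. Discard those steps and step $k$, at the cost of a constant. Add a fictitious transmission at the resulting stopping time, at cost $p$, and split the remaining steps at transmissions. Apply (11) to the first piece and (12) to each later piece, conditionally on the past. Summing proves (c).

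**Part (b).** We first show $\rho(p)<D(0)$. This is clear if $d_\infty=\infty$. Otherwise $H(x)=\sum_{t\ge0}\|A^tx\|_M^2$ is finite, since $\mathbb EH(W)=d_\infty$ and $K_W\succ0$. The process
$$\sum_{j<t}\|x_j\|_M^2+H(x_t)-d_\infty(t+1)$$
is a martingale with mean zero.

Let $\tau$ be the first time that $H(x_t)>p+1$, capped at a large integer. By Anderson's inequality, this event has conditional probability bounded below at each step. So $\mathbb EH(x_\tau)>p$ for a large cap, and $d(\tau)+p<d_\infty\ell(\tau)$.

The concave nondecreasing function $\rho$ thus never attains its supremum. It is therefore strictly increasing.

Now let $\psi(p)=\mathbb E(p-\|W\|_M^2)_+$. Scaling in the $r$-dimensional range of $M$ gives $\psi(p)\sim\kappa_0p^{1+r/2}$ as $p\downarrow0$, with $\kappa_0>0$. Anderson's inequality gives
$$p\,\ell(\tau)-d(\tau)-p\le\mathbb E\sum_{t\le\tau}(p-\|x_t\|_M^2)_+\le\psi(p)\,\ell(\tau).$$
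Together with the cycle $\tau=\mathbb I[\|x_0\|_M^2<p]$, this yields
$$\frac{\psi(p)}{1+\mathbb P(\|W\|_M^2<p)}\le p-\rho(p)\le\psi(p).$$

Thus the convex function $f(p)=p-\rho(p)$ is positive for $p>0$, and $f(p)\sim\kappa_0p^{1+r/2}$. In $D(1-s)=\sup_p\{ps-f(p)\}$, only prices tending to zero matter as $s\downarrow0$. Hence $D(1-s)\sim\kappa s^{1+2/r}$. ∎

*Proof of Corollary 1.* By (3), the least values of $J$ on $\mathcal F$ and $\mathcal F_0$ are $J^\circ$ and $J^\dagger$. The two limits follow from Theorem 1.

**Part (a).** We use the threshold structure of scalar problems, as in [17]. Fix a price $p>0$, and let $\rho_m=\inf_{\tau\le m}(d(\tau)+p)/\ell(\tau)$. Define $v_m=0$ and
$$v_t(x)=\min\{0,\ Mx^2-\rho_m+\mathbb Ev_{t+1}(Ax+W)\}.$$
These functions are even and nondecreasing in $|x|$. Also $v_t\ge v_0$ and $\mathbb Ev_0(W)=\rho_m-p$. The second entry of the minimum is therefore at least $Mx^2-p$.

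So $\rho_m$ is attained by a cycle that continues at step $t$ exactly when $|x_t|<z_t$, where $Mz_t^2\le p$. On $\{\tau>t\}$, the density of $x_t$ is even, log-concave and supported in $[-z_t,z_t]$. Its conditional second moment is at most $z_t^2/3$. Hence $d(\tau)\le\frac p3\mathbb E\tau$.

Letting $m\to\infty$ along a subsequence gives a minimizer $g'$ of $D(g)+pg$ with $D(g')\le\frac p3(1-g')$.

The minimizer $g^\circ$ of $c$ is an optimal rate at price $2\lambda g^\circ$, and $0<g^\circ<1$ by Lemma 1. Take $p=3\lambda g^\circ$. This price is higher, so $g'\le g^\circ$. By convexity,
$$\frac{D(g^\circ)}{1-g^\circ}\le\frac{D(g')}{1-g'}\le\lambda g^\circ.$$
Thus $c(g^\circ)\le\lambda g^\circ$ and $J^\dagger=J^\circ$. The last claim follows from part 3 of Theorem 1.

**Parts (b) and (c).** Put $s_\lambda=(\lambda/\kappa)^{r/2}$ and $g=1-s_\lambda u$. By Lemma 1(b), as $\lambda\downarrow0$,
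$$\frac{\lambda-c(g)}{\lambda s_\lambda}\to\chi(u):=2u-u^{1+2/r}$$
locally uniformly in $u\ge0$. These functions are concave, so their maximizers converge to $u^\circ=(2r/(r+2))^{r/2}$.

In the same way, the rescaled $g^*$ converges to the maximizer $u^*=(r/(r+2))^{r/2}$ of $u-u^{1+2/r}$. The rescaled interval $\{c(g)\le\lambda g\}$ converges to $[0,1]$.

The function $\chi$ is strictly increasing on $[0,u^\circ]$, and $u^*<\min\{1,u^\circ\}$. This proves (b). If $r\ge3$, then $u^\circ>1$, and the ratio in (c) tends to $\chi(1)/\chi(u^\circ)$, which is the stated value. ∎

## Appendix II

*Proof of Lemma 2.* Choose a vector $v$ with no zero coordinate and $\|v\|_M>0$. Choose $k_0$ so that $\|v\|_{M_k}\ge\|v\|_M/2$ for $k<T-k_0$.

(a) By (4), the team transmits when $\|e_k\|^2_{M_k}>\lambda T$. The error is the sum of a past quantity and a new noise vector. Anderson's inequality gives
$$p^i(h)\ge\mathbb P(\|W\|^2_{M_k}>\lambda T)\ge\exp(-CT).$$

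(b) We claim that there are $b_0,c_1>0$ such that
$$q^0(h,w')\ge q^0(h,w)+c_1b^2\quad\text{whenever }\ b\ge b_0,\ \|w\|\le1,\ \|w'-bv\|\le1.\tag{13}$$
For suitable $c_1$ and large $b$, the current distortion from $w'$ exceeds that from $w$ by at least $2c_1b^2$. It remains to compare the later costs.

In the diagonal case, $|A_{jj}e_j+W_j|$ is stochastically nondecreasing in $|e_j|$, and these variables are independent across coordinates. By backward induction, $q^0(h,e)-\|e\|^2_{M_k}$ is a nondecreasing function of each $|e_j|$. For large $b$ we have $|w'_j|\ge|w_j|$ for all $j$, which gives (13).

In the stable case, let a team starting from $w$ imitate the optimal policy from $w'$ with the same noises. The actions and public histories agree, and so do the errors after the first transmission.

Before that transmission, the errors $t$ steps later are $A^tw+y_t$ and $A^tw'+y_t$. Here $y_t$ is the accumulated noise, and $\sup_t\mathbb E\|y_t\|<\infty$. The excess distortion from $w$ at that step is at most $C\|A^t\|(1+b\|y_t\|)$. Its expected sum over $t\ge1$ is at most $Cb$, which gives (13) for large $b$.

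Since the team has just transmitted, its error given $h$ has the law of $W$. By the definition of $\Delta^i$, some $w$ with $\|w\|\le1$ satisfies
$$q^1(h)-q^0(h,w)\le\Delta^i(h)/\mathbb P(\|W\|\le1).$$
Take $b=C\sqrt{1+\Delta^i(h)}$ with $C$ large. By (13), $q^0>q^1$ on the unit ball around $bv$. That ball has Gaussian probability at least $\exp(-Cb^2)$. ∎

## Appendix III

Throughout this appendix $S$ is fixed, and constants may depend on it. We first record the usual backward-induction unraveling argument in the form needed here.

**Lemma 5.** Consider a profile of the window game in which the rule must be obeyed. Suppose that every permitted history has positive probability, and that after no such history can a team lower its conditional expected remaining cost by more than $\eta$. Then $\mathbb E\|\bar\gamma-G\|$ and the difference between each team's cost and $\phi(G)$ tend to zero as $\eta\to0$ and $N\to\infty$. The convergence is uniform over such profiles and over windows.

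*Proof.* Let $h$ be a history at step $k$. Let $\phi^j_h$ be the lone-team value function for the remaining steps, given team $j$'s record and the conditional law of $\omega^j$. Let $G(h)$ maximize $\frac1N\sum_j\phi^j_h(u)-\frac\lambda2\|u\|^2$.

Define $\delta_k$ as the largest value of
$$\mathbb E\big[\|(\bar\gamma_k,\dots,\bar\gamma_{S-1})-G(h)\|\ \big|\ h\big]$$
over $h$, over teams $i$, and over permitted continuations of $i$ that depend only on the public history. The other teams follow the profile. By conditioning on $\omega^i$, every continuation of $i$ is a mixture of these. Put $\delta_S=0$.

For an action vector $a$ at $h$, let
$$Z(a)=\Big(\frac1N\sum_ja^j,\ G(h,a)\Big).$$
By the product property, changing $a^j$ changes only one term in the average that defines $G(h,a)$. The objective changes by a $(C/N)$-Lipschitz function. By strong concavity, $Z$ changes by at most $C/N$.

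The actions are independent given $h$. Put $u=\mathbb E[Z\mid h]$, computed under the profile. The Efron–Stein inequality and the definition of $\delta_{k+1}$ show that, under any continuation of any one team,
$$\mathbb E\big[\|(\bar\gamma_k,\dots,\bar\gamma_{S-1})-u\|\ \big|\ h\big]\le\delta':=\delta_{k+1}+C/\sqrt N.$$

Thus a team's true cost under any continuation is within $\lambda\sqrt S\,\delta'$ of its cost against $u$. A lone team can reproduce its behavior under the profile by simulating the other teams. That behavior is therefore $(\eta+C\delta')$-optimal against $u$.

The average of the teams' mean action vectors is within $\delta'$ of $u$. Lemma 3 gives
$$\|G(h)-u\|\le\delta'+C\sqrt{\eta+\delta'},\qquad\delta_k\le2\delta'+C\sqrt{\eta+\delta'}.$$
Backward induction gives $\delta_0\to0$. At the empty history every $\phi^j_h$ equals $\phi$. The same estimates and the Lipschitz bound on $\phi$ give the claim about costs. ∎

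*Proof of Proposition 2.*

**Existence.** Fix $0<\eta<1/2$. Whenever the rule permits both actions and $\|e\|\le1$, require each action to have probability at least $\eta$. Every permitted history then has positive probability.

For (b), choose $z$ with $z^2=O(\log N)$ and
$$\mathbb P\big(\max_{t<S}\|x_t\|>z\big)\le N^{-3}.$$
For now, allow a break only when $\|e\|>z$.

Represent a policy by the probabilities $y^i(h)$ that team $i$ takes its own actions along $h$, given its initial error and noises. Adaptedness, consistency between successive steps, and the restrictions above are weak-* closed linear constraints. They define a nonempty weak-* compact convex set in a finite product of $L^\infty$ spaces, as in the distributional approach of [22].

Team $i$'s cost is a finite sum over terminal histories,
$$\sum_h\mathbb E\big[y^i(h)\,Y^i(h)\big]\prod_{j\ne i}\mathbb E\,y^j(h),$$
where $Y^i(h)$ is its integrable cost along $h$. This is jointly continuous and affine in $y^i$. Glicksberg's theorem gives an equilibrium.

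As $\eta\downarrow0$, a subsequence of these equilibria converges, together with its costs and traffic. Every policy is a limit of trembling policies, so the limit is an equilibrium without trembles.

**Part (a).** Adding the required trembles to a continuation raises its cost by at most $C\eta$. Indeed, a tremble occurs only when $\|e\|\le1$, after which every policy has expected cost at most $C$. So the trembling equilibrium satisfies Lemma 5 with tolerance $C\eta$. Let $\eta\downarrow0$.

**Part (b).** Call the game with breaks *soft* and the game with an absolute ban *hard*. From a trembling soft equilibrium, form a hard profile by replacing every break with silence. Run both with the same private variables, so that they agree until the first break.

Let $\mathcal A$ be the event that, in the hard game, some team's error exceeds $z$ in norm during its ban. A break can occur only on $\mathcal A$.

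A ban always starts just after a transmission, and later noises of that team do not affect the hard history. Condition on the entire hard history and on all errors at unbanned steps. Each team's errors during its ban then have the law of $x_0,x_1,\dots$. So $\mathcal A$ has conditional probability at most $N^{-2}$, and distortion during a ban has bounded conditional second moment. Both facts hold under any hard profile.

Fix a history $h$ and a team $i$ that is not banned at $h$. Let $Y$ be its remaining hard cost. Separating the distortion during a ban from the other costs gives
$$\mathbb E[Y\mathbb I_{\mathcal A}\mid h]\le N^{-2}\,\mathbb E[Y\mid h]+C/N.\tag{14}$$

Let $\tilde Y$ be its remaining cost under a best hard continuation with trembles added. Then $\mathbb E[\tilde Y\mid h]\le C$, because the team may transmit immediately.

The soft game reaches $h$ when the hard game reaches $h$ and no break has yet occurred. Given $h$ in the hard game, this event contains $\mathcal A^c$. Optimality in the soft game on this event, and nonnegativity of costs, give
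$$\mathbb E[Y\mathbb I_{\mathcal A^c}\mid h]\le\mathbb E[\tilde Y\mid h]+(C_0F+\lambda)N^{-2}.\tag{15}$$

Since $F\le N$, inequalities (14) and (15) show that team $i$ can gain at most $C(\eta+1/N)$ at $h$ in the hard game. A banned team has no choices there. Hence Lemma 5 applies to the hard profile.

By (14) at the empty history and $\mathbb P(\mathcal A)\le N^{-2}$, the soft and hard costs and traffic differ by $O(1/N)$. Letting $\eta\downarrow0$ gives the required equilibrium, subject to the restriction on breaks.

It remains to remove that restriction for a deviating team. Suppose it is banned and $\|e\|\le z$. A break costs it at least $F$.

If it stays silent to the end of the window, its expected distortion is at most $C(1+z^2)$. Given that no break has yet occurred, another team breaks with probability at most $N^{-2}/(1-N^{-2})$. Silence therefore costs at most
$$C(1+z^2)+2C_0FN^{-2}.$$
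Since $z^2=O(\log N)$, this is less than $F$ when $C_1$ and $N$ are large. Thus some unrestricted best response obeys the restriction, and the profile is a Nash equilibrium of the soft game. ∎
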